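\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Exactly Optimal Attacks in the Continuous Patrolling Game\\
on Trees and Networks of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the continuous patrolling game, an Attacker needs time $\alpha$ to attack a point of a network, and a Patroller tries to visit that point before he finishes. Bui and Lidbetter found the value of the game on trees by means of $\varepsilon$-optimal attacks whose time horizon diverges as $\varepsilon\to0$. They left open whether optimal attacks exist. We give an explicit optimal attack strategy for every tree. On a tree with $n$ leaves, its starting times lie in an interval of length at most $(n-1)\alpha$. The same construction bounds the value on every network. It solves the game whenever $\alpha$ is at most the girth, and also when arbitrary Eulerian networks are attached to such a network at single points. For a class of trees with rationally independent arc lengths, we prove that no optimal attack has a shorter horizon than ours. It follows that the horizon required on a tree is not bounded by any fixed multiple of its length.
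\end{abstract}

\noindent\textbf{Keywords:} patrolling, zero-sum games, networks

\section{Introduction}

The continuous patrolling game of \citet{ALMP} is played on a network $Q$ of length $\mu$. An Attacker selects a point of $Q$ and a time interval of length $\alpha$, and a Patroller, whose speed is at most one, wins if she visits the point during the interval. \citet{ABLP} conjectured that the value on a tree is $\alpha/(\mu+\lambda(E))$, where $\lambda(E)$ is the length of a region near the leaves called the \emph{extremity set}. \citet{BL} proved this with a family of $\varepsilon$-optimal attack strategies, spread over a period of length $3\alpha/\varepsilon$. They expressed the belief that exactly optimal attack strategies exist, and left the question open. We strengthen their theorem in three ways.
\begin{enumerate}
\item We construct an exactly optimal attack strategy for every tree and every $\alpha$. If the tree has $n$ leaves, all of its attacks start within a period of length at most $(n-1)\alpha$ (Theorems~\ref{thm:upper} and~\ref{thm:main}).
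\item We define $E$ for arbitrary networks and show that the same strategy always holds the Patroller to $\alpha/(\mu+\lambda(E))$. This is the value whenever $\alpha$ is at most the girth, trees being the case of infinite girth. The formula remains valid if Eulerian networks of any girth are attached at single points. It also holds for weakly Eulerian networks when $\alpha$ is at least half the minimum tour time (Theorem~\ref{thm:main}).
\item For trees on which $E$ does not have full length, and under a rational independence assumption on arc lengths, we bound from below the period over which any optimal attack must be spread (Theorem~\ref{thm:span}). The bound matches our strategy exactly on a class of trees. It also shows that $(n-1)\alpha$ cannot be replaced by $c\alpha$ for any $c<n-2$ (Corollary~\ref{cor:span}).
\end{enumerate}

The main idea is to let the time of the attack depend on its place. Each arc of $E$ is given an independent uniform random variable, and the time of the attack is a weighted sum of these variables. The weight of an arc is raised by its length when the attacked point lies beyond it. This allows an induction over the arcs of $E$ that loses nothing at any step. We also show that on many trees no strategy with independent time and place is optimal.

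Patrolling games on graphs in discrete time were introduced by \citet{AMP}, and the line was solved by \citet{PALM}. The general theory of the continuous game is due to \citet{Garrec}. Other models in continuous time include those of \citet{Lin} and \citet{MGLS}. We take several ingredients from earlier work. On a tree, our decomposition and the distribution of the \emph{place} of the attack are those of \citet{BL}, who used the Equal Branch Density distribution from search games \citep{Gal79}. The timing of the attack on a single leaf arc comes from the $E$-attack strategy of \citet{ABLP}, and our patrol combines two patrols from that paper. The new ingredients are the timing rule, the inequality behind it (Lemma~\ref{lem:stem}), the extension of $E$ to networks with circuits, and the lower bound on the horizon.

Section~\ref{sec:back} defines the game and reviews what is known. Section~\ref{sec:tools} gives a decomposition of a network and two inequalities for subsets of the real line. In Section~\ref{sec:main} we define the strategies and prove that they are optimal. Section~\ref{sec:span} treats the time horizon, and Section~\ref{sec:concl} concludes.

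\section{Background and Definitions}\label{sec:back}

A \emph{network} $Q$ is a finite connected multigraph whose arcs are open intervals of positive length. It carries the length measure $\lambda$ and the shortest path metric, and $\mu=\lambda(Q)$. A point is \emph{regular} if it is not a node. Trees are taken to have no nodes of degree two, except for those we insert in Subsection~\ref{sec:decomp}. A \emph{circuit} is a simple closed curve, and the \emph{girth} is the least length of a circuit, or $\infty$ if there is none. A \emph{bridge} is an arc on no circuit. A network is \emph{Eulerian} if all degrees are even, and \emph{weakly Eulerian} if all degrees are even once the bridges are deleted \citep[see][]{Gal00}. We write $\bar\mu$ for the least length of a closed walk covering $Q$. As usual we assume $0<\alpha\le\bar\mu$, since otherwise the Patroller wins surely.

It is convenient to describe an attack by the midpoint of its time interval, which we call its \emph{center}. Put
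\[
J_s=[s-\alpha/2,\,s+\alpha/2].
\]
An \emph{attack} is a pair $(y,s)\in Q\times\R$, and a \emph{patrol} is a $1$-Lipschitz map $S:\R\to Q$. The patrol \emph{intercepts} the attack if $y\in S(J_s)$. An \emph{attack strategy} is a Borel probability measure $\sigma$ on $Q\times\R$, and $P(S,\sigma)$ is the probability that $S$ intercepts it. The Patroller maximizes this probability and the Attacker minimizes it. The \emph{span} of $\sigma$ is the length of the shortest interval that contains the center almost surely, and may be infinite.

In the usual formulation time begins at $0$, so that $s\ge\alpha/2$. This makes no difference here. Every patrol on $[0,\infty)$ extends to $\R$, and a strategy of span $T$ can be translated so that its attacks start in $[0,T]$.

\citet{Garrec} proved that the game has a value $V$, that the Patroller has an optimal mixed strategy, and that the Attacker has $\varepsilon$-optimal ones. An attack strategy $\sigma$ is \emph{optimal} if $P(S,\sigma)\le V$ for all $S$. Eulerian networks have value $\alpha/\mu$ \citep{ALMP,Garrec}. \citet{ABLP} solved the game when $\alpha$ is at most the girth \emph{and} at most twice the length of every leaf arc. They also gave optimal attack strategies for trees satisfying their Leaf Condition and for some further special trees.

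We now extend their extremity set from trees to all networks. The \emph{weight} of a set $Y\subseteq Q$ is its length with bridges counted twice:
\[
w(Y)=\lambda(Y)+\lambda(\{y\in Y: y\text{ lies on a bridge}\}).
\]

\begin{definition}
The \emph{extremity set} $E$ consists of the regular points $y$ on bridges such that some component of $Q-\{y\}$ has weight less than $\alpha$. We put $M=\mu+\lambda(E)$ and $v^*=\alpha/M$.
\end{definition}

On a tree $w=2\lambda$, and this is the usual definition. The result we improve is the following. We do not use it in our proofs.

\begin{theorem}[{\citealp[Theorem~11]{BL}}]
If $Q$ is a tree, then $V=v^*$. For each $\varepsilon>0$ there is an attack strategy of span $3\alpha/\varepsilon$ that every patrol intercepts with probability at most $v^*+\varepsilon$.
\end{theorem}

\section{Limb Decomposition and Window Inequalities}\label{sec:tools}

Subsection~\ref{sec:decomp} extends the subtree decomposition of \citet{BL} to arbitrary networks. Subsection~\ref{sec:window} proves the two inequalities that drive our induction.

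\subsection{Limb Decomposition}\label{sec:decomp}

We first choose a root. Contracting all arcs that are not bridges turns $Q$ into a metric tree, and turns $w$ into a measure on that tree. Let $o$ be a point of the tree whose mean distance to this measure is least. No component of the complement of $o$ has more than half of the total weight, since otherwise a small step into that component would reduce the mean distance. Let the \emph{root} $O$ be any point of $Q$ that is mapped to $o$, and make it a node.

For a bridge $a$, let $a^-$ be its \emph{lower} end, the one nearer to $O$, and let $a^+$ be its \emph{upper} end. Let $R_a$ be the component of $Q-a$ containing $a^+$, and put
\[
B_a=a\cup R_a,\qquad b_a=\tfrac12w(R_a),\qquad \ell_a=\tfrac12w(B_a)=b_a+\lambda(a).
\]
By the choice of $O$,
\begin{equation}\label{eq:half}
w(B_a)\le w(Q)/2 .
\end{equation}
Hence the point of $a$ at distance $t$ from $a^+$ lies in $E$ exactly when $b_a+t<\alpha/2$. Whenever $b_a<\alpha/2<\ell_a$, we insert a node at $t=\alpha/2-b_a$. After this, each bridge is either contained in $E$ or disjoint from it. Those contained in $E$ are the bridges with $\ell_a\le\alpha/2$, and we call them \emph{extremal arcs}. An extremal arc is \emph{inner} if $b_a>0$. Otherwise it is a leaf arc, and $R_a$ is the leaf $a^+$.

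\begin{proposition}[Limb decomposition]\label{prop:decomp}
If $a$ is extremal, then so is every bridge in $R_a$. Let $E^1,\dots,E^k$ be the maximal sets of the form $B_a$ with $a$ extremal, and let $E^0$ be the rest of $Q$. Then $E^0,E^1,\dots,E^k$ are disjoint, $E^0$ is a connected subnetwork containing $O$, and
\[
\lambda(E^0)+\sum_{j=1}^k w(E^j)=M.
\]
\end{proposition}

\begin{proof}
The sets $B_a$ correspond to branches of the contracted rooted tree, so any two are nested or disjoint. If $a'$ is a bridge in $R_a$, then $B_{a'}\subseteq R_a$ and $\ell_{a'}\le b_a<\alpha/2$. Each $B_a$ avoids $O$ and is joined to the rest of $Q$ only at $a^-$, so deleting such sets leaves a connected subnetwork containing $O$. Finally, the bridges in $E^1,\dots,E^k$ are exactly the extremal arcs, and these have total length $\lambda(E)$.
\end{proof}

We call $E^1,\dots,E^k$ the \emph{limbs} and $E^0$ the \emph{core}. The core may be the single point $O$. All inserted nodes lie in the core. So on a tree, the upper end of an inner arc has degree at least three.

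\subsection{Window Inequalities}\label{sec:window}

If the Patroller is in $R_a$ at time $t$, then she is in $B_a$ throughout $(t-\lambda(a),t+\lambda(a))$. The next two lemmas exploit this, first for leaf arcs and then for inner arcs.

Write $|\cdot|$ for Lebesgue measure on $\R$, put $h=\alpha/2$, and let $\chi_r$ be the indicator function of $[-r,r]$. The convolution of two such functions is a trapezoid:
\[
(\chi_r*\chi_{r'})(t)=\min\{2r,\ 2r',\ (r+r'-|t|)_+\}.
\]
Consequently,
\begin{equation}\label{eq:trap}
\chi_r*\chi_{r'}\le\chi_u*\chi_{u'}\qquad\text{if } r+r'=u+u' \text{ and } \min\{r,r'\}\le\min\{u,u'\}.
\end{equation}

\begin{lemma}\label{lem:leaf}
Let $0<\ell\le\alpha/2$, let $K\subseteq\R$ be closed, and let $A=K+(-\ell,\ell)$. Then
\[
|\{s\in[-\ell,\ell]:K\cap J_s\ne\emptyset\}|\le|A\cap J_0|.
\]
\end{lemma}

\begin{proof}
The set on the left is the union over $t\in K$ of the intervals $I_t=[-\ell,\ell]\cap J_t$, and
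\[
|I_t|=(\chi_\ell*\chi_h)(t)=|(t-\ell,t+\ell)\cap J_0|.
\]
Since $\ell\le h$, the set $I_t$ shrinks as $t$ moves away from $0$ in either direction. We may therefore discard all of $K$ except its largest nonpositive point and its smallest nonnegative point, where these exist. If at most one point remains, or the two points are at least $2\ell$ apart, we sum the displayed identity over $K$. Otherwise $A\supseteq(-\ell,\ell)$, and $|A\cap J_0|\ge2\ell$.
\end{proof}

\begin{lemma}\label{lem:stem}
Let $0<b<\ell\le\alpha/2$ and $\delta=\ell-b$. Let $K\subseteq\R$ be closed, and let $A=K+(-\delta,\delta)$. Then
\begin{equation}\label{eq:stem}
\int_{-\ell}^{\ell}\min\{2b,|K\cap J_s|\}\,ds\ \le\ \int_{-b}^{b}\min\{2\ell,|A\cap J_s|\}\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Intersecting $K$ with $[-\ell-h,\ell+h]$ leaves the left side unchanged and does not increase the right side, so assume that $K$ is bounded. Then $A$ has finitely many components $A_i=(p_i-\delta,q_i+\delta)$, where $p_i\le q_i$, and $K$ is contained in the union of the intervals $K_i=[p_i,q_i]$. We replace $K$ by this union, which does not change $A$. Put $\phi(s)=|K\cap J_s|$ and $\psi(s)=|A\cap J_s|$.

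\medskip\noindent\emph{Case 1: $\psi\le2\ell$ on $[-b,b]$.}
The right side of \eqref{eq:stem} is then $\sum_i\int_{-b}^b|A_i\cap J_s|\,ds$, and the left side is subadditive in $K$. So it is enough to show, for each $K_i=[z-c,z+c]$, that
\begin{equation}\label{eq:single}
\int_{-\ell}^{\ell}\min\{2b,(\chi_c*\chi_h)(z-s)\}\,ds\le(\chi_b*\chi_{c+\delta}*\chi_h)(z).
\end{equation}
If $c\le b$, the left side is $(\chi_\ell*\chi_c*\chi_h)(z)$, and $\chi_\ell*\chi_c\le\chi_b*\chi_{c+\delta}$ by \eqref{eq:trap}. If $c>b$, then $\min\{2b,\chi_c*\chi_h\}=\chi_b*\chi_{h+c-b}$, so the left side is $(\chi_b*\chi_\ell*\chi_{h+c-b})(z)$. In this case $\ell\le\min\{c+\delta,h\}$, and \eqref{eq:trap} gives $\chi_\ell*\chi_{h+c-b}\le\chi_{c+\delta}*\chi_h$. Either way \eqref{eq:single} follows.

\medskip\noindent\emph{Case 2: $\psi(s_0)>2\ell$ for some $s_0\in[-b,b]$.}
Subtracting each side of \eqref{eq:stem} from $4b\ell$, we must show that
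\begin{equation}\label{eq:deficit}
\int_{-\ell}^{\ell}(2b-\phi(s))_+\,ds\ \ge\ \int_{-b}^{b}(2\ell-\psi(s))_+\,ds .
\end{equation}
Take $s\in(s_0,b]$ with $\psi(s)<2\ell$. We claim that some component of $A$ has its right endpoint in $I=[s-h+2\delta,\,s+h]$. The part of $J_{s_0}$ outside $I$ lies to the left of $I$ and has length at most $s-s_0+2\delta\le2\ell<\psi(s_0)$. So some component $A_i$ meets $I\cap J_{s_0}$. If its right endpoint were not in $I$, it would contain $[s_0+h,s+h]$. Sliding the window from $J_{s_0}$ to $J_s$ would then gain $s-s_0$ and lose at most $s-s_0$, giving $\psi(s)\ge\psi(s_0)$. This contradiction proves the claim.

For this component, $(q_i-\delta,q_i+\delta)$ is contained in $A\cap J_s$. It is disjoint from the translate $K-\delta$, and all but finitely many points of $K-\delta$ lie in $A$. Therefore
\[
\phi(s+\delta)=|(K-\delta)\cap J_s|\le\psi(s)-2\delta .
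\]
Thus $(2b-\phi(s+\delta))_+\ge(2\ell-\psi(s))_+$ for every $s\in(s_0,b]$. By reflection, $(2b-\phi(s-\delta))_+\ge(2\ell-\psi(s))_+$ for every $s\in[-b,s_0)$. The shifted ranges $(s_0+\delta,\ell]$ and $[-\ell,s_0-\delta)$ are disjoint subsets of $[-\ell,\ell]$, so integration gives \eqref{eq:deficit}.
\end{proof}

\section{Exact Solution of the Game}\label{sec:main}

We define the \emph{staggered attack strategy} in Subsection~\ref{sec:attack}, and show in Subsection~\ref{sec:upper} that it guarantees $v^*$ on every network. Subsection~\ref{sec:patrol} gives a matching patrol under a condition on the circuits.

\subsection{The Staggered Attack Strategy}\label{sec:attack}

Let $\pi$ be the measure on $Q$ that consists of length measure on the arcs that are not extremal, together with an atom of mass $2\lambda(a)$ at the leaf $a^+$ of each extremal leaf arc $a$. For $y\in Q$ and an extremal arc $a$, put
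\[
r_a(y)=\begin{cases}\ell_a&\text{if }y\in R_a,\\ b_a&\text{otherwise.}\end{cases}
\]
Let $\xi_a$, for $a$ extremal, be independent random variables, uniform on $[-1,1]$. For $Y\subseteq Q$ define
\[
\rho_Y(y)=\prod_{\substack{a\subseteq Y\text{ inner}\\ y\in R_a}}\frac{\ell_a}{b_a},\qquad
\theta_Y(y)=\sum_{a\subseteq Y\text{ extremal}}r_a(y)\,\xi_a,\qquad
m_Y=\int_Y\rho_Y\,d\pi .
\]

\begin{definition}[staggered attack strategy]
The Attacker draws a point $y$ from the measure $\rho_Q\,d\pi/M$, independently of the variables $\xi_a$, and attacks it with center $\theta_Q(y)$. We denote this strategy by $\sigma^*$.
\end{definition}

To see that this is a probability distribution, we check by induction that $m_{B_a}=2\ell_a=w(B_a)$ for every extremal arc $a$. For a leaf arc this is the definition of $\pi$. If $a$ is inner, then apart from finitely many nodes of $\pi$-measure zero, $R_a$ is a disjoint union of arcs that are not bridges and of sets $B_{a'}$ with $a'$ extremal. Hence $m_{R_a}=w(R_a)=2b_a$ and $m_{B_a}=(\ell_a/b_a)m_{R_a}=2\ell_a$. Proposition~\ref{prop:decomp} now gives $m_Q=M$.

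On a tree, the same calculation shows that the branches $B_a$ at a common node of a limb receive probabilities proportional to their lengths. This is the Equal Branch Density distribution on the leaves of the limb.

As an illustration, take the tree in Figure~1 of \citet{BL}, which has $\mu=10$. Three arcs meet at a central node. The first is a leaf arc of length $2$. The second has length $1$ and leads to leaf arcs of lengths $1$ and $2$. The third has length $2$ and leads to twin leaf arcs of length $1$. For $\alpha=6$ we have $M=18$, and there is one inner arc, with $b_a=2$ and $\ell_a=3$. With $\xi,\xi'$ independent and uniform on $[-1,1]$, the strategy is as follows. Its span is $8$.
\begin{center}
\begin{tabular}{lcc}
\hline
Place & Probability & Center\\
\hline
uniform point of the core & $2/18$ & $2\xi$\\
each of the twin leaves & $3/18$ & $3\xi+\xi'$\\
the other leaf on an arc of length $1$ & $2/18$ & $2\xi+\xi'$\\
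each of the two leaves on arcs of length $2$ & $4/18$ & $2\xi+2\xi'$\\
\hline
\end{tabular}
\end{center}

\subsection{The Guarantee of the Staggered Attack Strategy}\label{sec:upper}

\begin{theorem}\label{thm:upper}
On every network, $P(S,\sigma^*)\le v^*$ for every patrol $S$. The span of $\sigma^*$ is
\[
T^*=2\max_{y\in Q}\sum_{a\text{ extremal}}r_a(y)\ \le\ (n_{\rm in}+1)\alpha,
\]
where $n_{\rm in}$ is the number of inner arcs. On a tree with $n$ leaves, $T^*\le(n-1)\alpha$.
\end{theorem}

\begin{proof}
Fix $S$. For a Borel set $Y\subseteq Q$ and $u\in\R$, put
\[
P_Y(u)=\Ex\int_Y\mathbf 1\big[y\in S(J_{u+\theta_Y(y)})\big]\,\rho_Y(y)\,d\pi(y),
\qquad
\Gamma_Y=\sum_{a\subseteq Y\text{ extremal}}b_a\xi_a .
\]
Call $Y$ \emph{good} if
\begin{equation}\label{eq:good}
P_Y(u)\le\Ex\min\big\{m_Y,\ |S^{-1}(Y)\cap J_{u+\Gamma_Y}|\big\}\qquad\text{for all }u\in\R .
\end{equation}
In particular, the mass intercepted in a good set is at most the expected time spent there during a random window of length $\alpha$. We establish four facts.

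\medskip\noindent\emph{(i) An arc $Y$ that is not extremal is good.}
Here $\Gamma_Y=0$ and $P_Y(u)=\lambda(Y\cap S(J_u))$. This is at most $\lambda(Y)=m_Y$. It is also at most $|S^{-1}(Y)\cap J_u|$, because $S$ is $1$-Lipschitz.

\medskip\noindent\emph{(ii) If $a$ is an extremal leaf arc, then $Y=B_a$ is good.}
Here $\Gamma_Y=0$ and $m_Y=2\ell_a$. With $K=S^{-1}(a^+)$,
\[
P_Y(u)=|\{s\in[-\ell_a,\ell_a]:K\cap J_{u+s}\neq\emptyset\}|\le m_Y .
\]
Since $S^{-1}(Y)\supseteq K+(-\ell_a,\ell_a)$, Lemma~\ref{lem:leaf} applied to the translate $K-u$ gives \eqref{eq:good}.

\medskip\noindent\emph{(iii) If $a$ is inner and $R=R_a$ is good, then $Y=B_a$ is good.}
Write $b=b_a$ and $\ell=\ell_a$, so that $m_R=2b$ and $m_Y=2\ell$. We have $\pi(a)=0$, and on $R$ we have $\rho_Y=(\ell/b)\rho_R$ and $\theta_Y=\theta_R+\ell\xi_a$. The set $K=S^{-1}(R)$ is closed, and $S^{-1}(Y)\supseteq K+(-\lambda(a),\lambda(a))$. We use the goodness of $R$, and then Lemma~\ref{lem:stem} for each value of $\Gamma_R$:
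\begin{align*}
P_Y(u)=\frac1{2b}\int_{-\ell}^{\ell}P_R(u+s)\,ds
&\le\Ex\,\frac1{2b}\int_{-\ell}^{\ell}\min\{2b,|K\cap J_{u+\Gamma_R+s}|\}\,ds\\
&\le\Ex\,\frac1{2b}\int_{-b}^{b}\min\{2\ell,|S^{-1}(Y)\cap J_{u+\Gamma_R+s}|\}\,ds .
\end{align*}
The last expression is the right side of \eqref{eq:good}, because $\Gamma_Y=\Gamma_R+b\xi_a$.

\medskip\noindent\emph{(iv) Let $Y=Q$, or $Y=R_a$ with $a$ inner. If $B_{a'}$ is good for every extremal $a'\subseteq Y$, then $Y$ is good.}
Let $Y_1,Y_2,\dots$ list the maximal sets $B_{a'}$ with $a'\subseteq Y$ extremal, together with the arcs of $Y$ outside these sets. They are disjoint and good, and they cover $Y$ except for finitely many nodes of $\pi$-measure zero. If $y\in Y_i$ and $a'$ is an extremal arc in $Y_j$ with $j\ne i$, then $y\notin R_{a'}$. So on $Y_i$ we have $\rho_Y=\rho_{Y_i}$ and $\theta_Y=\theta_{Y_i}+(\Gamma_Y-\Gamma_{Y_i})$. The term in parentheses is independent of the variables belonging to $Y_i$. Hence
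\begin{align*}
P_Y(u)=\sum_i\Ex\,P_{Y_i}(u+\Gamma_Y-\Gamma_{Y_i})
&\le\Ex\sum_i\min\{m_{Y_i},|S^{-1}(Y_i)\cap J_{u+\Gamma_Y}|\}\\
&\le\Ex\min\{m_Y,|S^{-1}(Y)\cap J_{u+\Gamma_Y}|\}.
\end{align*}

By induction towards the root, every $B_a$ with $a$ extremal is good, and then so is $Q$. Therefore $P(S,\sigma^*)=P_Q(0)/M\le\alpha/M$.

Given $y$, the center has support $[-\sum_ar_a(y),\sum_ar_a(y)]$. If there are extremal arcs, the sum is maximized on all of some minimal set $R_a$, and this set is attacked with positive probability. If there are none, the span is $0$. This gives the formula for $T^*$. Each $r_a(y)$ is at most $\alpha/2$, and for a given $y$ at most one leaf arc has $r_a(y)>0$. So $T^*\le(n_{\rm in}+1)\alpha$. In a tree, the inner arcs have distinct upper ends of degree at least three, and there are at most $n-2$ such nodes.
\end{proof}

\subsection{A Matching Patrolling Strategy}\label{sec:patrol}

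\begin{definition}
The pair $(Q,\alpha)$ satisfies the \emph{Circuit Condition} if the core has a connected subnetwork $H$, possibly a single node, with the following properties.
\begin{enumerate}
\item[(i)] The girth of $H$ is at least $\alpha$.
\item[(ii)] Deleting the arcs of $H$ from $Q$ leaves a separate component $N_x$ for each node $x$ of $H$.
\item[(iii)] Each $N_x$ is weakly Eulerian (possibly $N_x=\{x\}$), and all its bridges are extremal arcs.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:cases}
The Circuit Condition holds in each of the following cases.
\begin{enumerate}
\item[(a)] The girth of $Q$ is at least $\alpha$. This includes every tree.
\item[(b)] $Q$ is obtained from a network $Q_0$ of girth at least $\alpha$ by attaching Eulerian networks, each at a single point of $Q_0$.
\item[(c)] $Q$ is weakly Eulerian and $\alpha\ge\bar\mu/2$.
\end{enumerate}
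\end{proposition}

\begin{proof}
Case (a) is contained in (b). For (b), take $H=Q_0\cap E^0$. An attached Eulerian network is connected and has no bridges, so it lies wholly in the core or wholly in one limb. Thus the core is $H$ with Eulerian networks attached at single points, and $H$ is nonempty and connected. The rest of $Q$ consists of limbs and Eulerian networks, each hanging from one node of $H$. This gives (i) and (ii). A circuit that meets a limb $B_a$ lies in $R_a$ and has length at most $2b_a<\alpha$, so it is not a circuit of $Q_0$. Hence every arc of $Q_0$ outside $H$ is a bridge in a limb, and is extremal. The other arcs outside $H$ make up the attached Eulerian networks, which gives (iii).

For (c), a closed walk covering $Q$ crosses each bridge at least twice, so $w(Q)\le\bar\mu\le2\alpha$. By \eqref{eq:half} every bridge is extremal, and we take $H=\{O\}$.
\end{proof}

Assume the Circuit Condition. Doubling the bridges of $N_x$ makes it Eulerian, so there is a closed walk $C_x$ from $x$ that covers $N_x$ and has length $w(N_x)$. The bridges outside $H$ are exactly the extremal arcs, so
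\begin{equation}\label{eq:total}
\lambda(H)+\sum_xw(N_x)=M.
\end{equation}
If $x$ is a leaf of $H$, its arc in $H$ is a bridge of $Q$ disjoint from $E$. Letting a point of this arc tend to $x$ shows that
\begin{equation}\label{eq:leafH}
w(N_x)\ge\alpha\qquad\text{for every leaf $x$ of $H$.}
\end{equation}

Suppose $H$ has an arc. Order the arc ends at each node of $H$ cyclically, and adopt the rule that a walk arriving by one end leaves by the next. This rule permutes the directed arcs of $H$, and its orbits are closed walks. Together these walks traverse each arc twice and pass each node as many times as its degree in $H$. They reverse direction only at leaves of $H$.

\begin{definition}[service patrolling strategy]
At each leaf $x$ of $H$, insert two consecutive copies of $C_x$ into the walk that passes $x$. At each other node $x$ of $H$, choose two of the passes and insert one copy of $C_x$ at each. Call each insertion a \emph{service}. By \eqref{eq:total}, the resulting closed walks have lengths $L_i$ with $\sum_iL_i=2M$. The Patroller picks the $i$th walk with probability $L_i/(2M)$ and repeats it at unit speed with a uniformly random phase.
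\end{definition}

This combines two ideas of \citet{ABLP}: a double cover that reverses only at leaves, and the repeated tours of their $E$-patrolling strategy.

\begin{theorem}\label{thm:main}
Suppose $(Q,\alpha)$ satisfies the Circuit Condition, as it does for every tree and in the other cases of Proposition~\ref{prop:cases}. Then
\[
V=\frac{\alpha}{\mu+\lambda(E)},
\]
and the staggered attack strategy is optimal. The service patrolling strategy is optimal if $H$ has an arc. If $H=\{x\}$, it is optimal to repeat $C_x$ with a uniformly random phase.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, it suffices to show that the Patroller intercepts every attack with probability at least $v^*$. We use an observation from \citet{ABLP}. Suppose a patrol of period $L$ has $j$ marked visits to $y$ per period, and consecutive marked visits are at least $\alpha$ apart. Then the sets of phases for which they intercept a given attack at $y$ overlap only at endpoints. So a uniformly random phase intercepts the attack with probability at least $j\alpha/L$.

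If $H=\{x\}$, then $C_x$ covers $Q$ and has length $M\ge\bar\mu\ge\alpha$, and the observation applies with $j=1$.

Now let $H$ have an arc, and fix $y\in Q$. If $y$ lies on an arc of $H$, mark its two traversals. If $y\in N_x$, mark the first visit to $y$ in each of the two copies of $C_x$. If the $i$th walk receives $j_i$ marks, then $\sum_ij_i=2$.

Consider two consecutive marked visits in the periodic repetition of one walk. If they belong to the same service, that service is at a leaf $x$ of $H$, and they are $w(N_x)\ge\alpha$ apart. Otherwise, between the two visits the Patroller completes a closed walk of positive length in $H$, possibly interrupted by services. If this walk reverses at an intermediate moment, it does so at a leaf of $H$, where the service lasts at least $2\alpha$ by \eqref{eq:leafH}. If it does not, it contains a circuit of $H$ and has length at least $\alpha$. So the observation applies, and the interception probability is at least
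\[
\sum_i\frac{L_i}{2M}\cdot\frac{j_i\alpha}{L_i}=\frac{\alpha}{M}.\qedhere
\]
\end{proof}

For example, let $Q$ be a circle of length $c$ with a leaf arc of length $L$ attached. Case (b) applies for every $\alpha\le\bar\mu=c+2L$, and gives
\[
V=\frac{\alpha}{c+L+\min\{L,\ \alpha/2+(\alpha-c)_+/2\}} .
\]
Some hypothesis on the circuits is needed in Theorem~\ref{thm:main}. Two nodes joined by three unit arcs form a network with girth $2$ and $E=\emptyset$. The bounds of \citet{Garrec} give $V<\alpha/3=v^*$ on this network for $2<\alpha\le10/3$, as noted by \citet{ABLP}.

\section{The Span of Optimal Attacks on Trees}\label{sec:span}

The span $T^*$ can be much larger than $\mu$. In contrast, the August 2020 preprint version of \citet[Section~3]{ABLP} remarks that every case studied there has an optimal attack strategy that is finished by time $4\mu$. We show that long spans cannot be avoided. Subsection~\ref{sec:nec} derives identities that all optimal attack strategies satisfy, and Subsection~\ref{sec:lower} turns them into a lower bound.

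\subsection{Necessary Conditions for Optimality}\label{sec:nec}

In this subsection $Q$ is a tree whose core has positive length, and $\sigma$ is any optimal attack strategy. For a leaf $v$ of $Q$, define the measure $F_v(\cdot)=\sigma(\{v\}\times\cdot)$ and its Fourier transform
\[
f_v(\omega)=\int e^{i\omega s}\,dF_v(s).
\]

We use the service patrolling strategy with $H=E^0$. In a tree, a closed walk that leaves a node by an arc must return by that arc. So the rule of Subsection~\ref{sec:patrol} has a single orbit, and the patrol has period $2M$. Fix a node $x_0$ of the core with $N=N_{x_0}\neq\{x_0\}$. As $C_{x_0}$ we may take any depth-first tour $C$ of $N$ from $x_0$. Let $\tau_v(C)$ be the time at which $C$ reaches the leaf $v$, and let $S^C$ be the resulting periodic patrol, timed so that a service at $x_0$ begins at time $0$. Below, $v$ ranges over the leaves of $Q$ in $N$.

Between two services at $x_0$, the patrol performs a service at a leaf of $H$, which lasts at least $2\alpha$. In particular, no attack in $N$ is intercepted by two different services.

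\begin{lemma}\label{lem:tight}
(i) Within $N$, the strategy $\sigma$ attacks only leaves of $Q$, and it attacks each of them with positive probability.

(ii) For every real $\omega$, the sum $\sum_vf_v(\omega)e^{-i\omega\tau_v(C)}$ is the same for all depth-first tours $C$ of $N$.
\end{lemma}

\begin{proof}
With a random phase, $S^C$ intercepts every attack with probability at least $v^*$. Against $\sigma$, no phase obtains more than $v^*$. By Fubini's theorem,
\begin{equation}\label{eq:ae}
P(S^C(\cdot-t),\sigma)=v^*\qquad\text{for almost all }t,
\end{equation}
and $\sigma$-almost every attack is intercepted with probability exactly $v^*$.

Let $y\in N$ not be a leaf of $Q$. Then $C$ visits $y$ at least twice, counting its start and end if $y=x_0$. The last visit to $y$ in a service is thus strictly later than the marked visits of that service, and is at least $2\alpha$ before the next service. It intercepts an interval of centers that all marked visits miss. So attacks at $y$ are intercepted with probability greater than $v^*$, and $\sigma$ gives the set of all such attacks probability zero.

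Suppose next that some leaf $v$ has probability zero. Choose $C$ so that $v$ is the last leaf visited. In the final copy of $C$ in each service at $x_0$, omit the round trip along the leaf arc of $v$. The period falls to some $L<2M$. The other leaves in $N$, and all points outside $N$, keep their two marked visits. These are still at least $\alpha$ apart, because a double service keeps its first copy of $C$ intact and is unchanged up to the omitted trip. A random phase now intercepts $\sigma$ with probability at least $2\alpha/L>v^*$. This contradiction completes the proof of (i).

For (ii), let $c\in\{1,2\}$ be the number of copies of $C$ in a service at $x_0$, and put $W=w(N)$. If $c=2$, then $W\ge\alpha$. So for all but countably many $t$, a service beginning at time $t$ intercepts $\sigma$ with probability
\[
G_C(t)=\sum_{j=0}^{c-1}\sum_vF_v\big(J_{t+jW+\tau_v(C)}\big).
\]
In the patrol $S^C(\cdot-t)$, perform this one service with another depth-first tour $C'$. The result is a patrol, and by \eqref{eq:ae} its payoff is $v^*-G_C(t)+G_{C'}(t)$ for almost all $t$. Hence $G_{C'}\le G_C$ almost everywhere. Exchanging $C$ and $C'$ gives equality almost everywhere. Now
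\[
\int e^{i\omega t}G_C(t)\,dt=\frac{2\sin(\omega\alpha/2)}{\omega}\Big(\sum_{j=0}^{c-1}e^{-i\omega jW}\Big)\sum_vf_v(\omega)e^{-i\omega\tau_v(C)} .
\]
The first two factors vanish only on a discrete set, so (ii) follows by continuity.
\end{proof}

For an arc $a$ of $N$, a depth-first tour $C$ spends one time interval of length $2\ell_a$ in $B_a$. Let $\tau_a(C)$ be its midpoint, and put
\[
f_a(\omega)=\sum_{v\in B_a}f_v(\omega)e^{-i\omega(\tau_v(C)-\tau_a(C))}.
\]
This depends only on how $C$ tours $B_a$. That part of $C$ can be changed without changing the rest, so by Lemma~\ref{lem:tight}(ii) the function $f_a$ does not depend on $C$ at all. If $a$ is the leaf arc of $v$, then $f_a=f_v$. As $x_0$ was arbitrary, $f_a$ is defined for every extremal arc.

\begin{lemma}\label{lem:sine}
Let $\omega\neq0$ be real.

(i) If the extremal arcs $a,a'$ have the same lower end, then $f_a(\omega)\sin(\omega\ell_{a'})=f_{a'}(\omega)\sin(\omega\ell_a)$.

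(ii) Let $a$ be inner, and let $a_1,a_2,\dots$ be the arcs with lower end $a^+$. If there is a number $\kappa$ with $f_{a_j}(\omega)=\kappa\sin(\omega\ell_{a_j})$ for all $j$, then $f_a(\omega)=\kappa\sin(\omega b_a)$.
\end{lemma}

\begin{proof}
For (i), take a tour that enters $B_{a'}$ directly after $B_a$, and compare it with the tour that swaps these two excursions. Measuring time from the midpoint of the combined excursion, Lemma~\ref{lem:tight}(ii) gives
\[
f_ae^{i\omega\ell_{a'}}+f_{a'}e^{-i\omega\ell_a}=f_ae^{-i\omega\ell_{a'}}+f_{a'}e^{i\omega\ell_a},
\]
which is the claim. For (ii), put $t_j=\tau_{a_j}(C)-\tau_a(C)$. The intervals $[t_j-\ell_{a_j},t_j+\ell_{a_j}]$ tile $[-b_a,b_a]$, so
\[
f_a(\omega)=\kappa\sum_j\sin(\omega\ell_{a_j})e^{-i\omega t_j}
=\frac{\kappa\omega}{2}\int_{-b_a}^{b_a}e^{-i\omega t}\,dt=\kappa\sin(\omega b_a).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:nec}
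On a tree whose core has positive length, every optimal attack strategy, conditioned on a limb, has the Equal Branch Density distribution on that limb. If two extremal leaf arcs of different lengths share a node, then the time and place of an optimal attack are not independent.
\end{proposition}

\begin{proof}
The probability of an attack in $B_a$ is $f_a(0)$. Dividing Lemma~\ref{lem:sine}(i) by $\omega$ and letting $\omega\to0$ gives $f_a(0)/\ell_a=f_{a'}(0)/\ell_{a'}$. With Lemma~\ref{lem:tight}(i), this is the first claim. If time and place are independent, then $f_v=f_v(0)f$ for all $v$, where $f$ is one characteristic function. For leaf arcs $a,a'$ at a common node we obtain $f_a(0)\sin(\omega\ell_{a'})=f_{a'}(0)\sin(\omega\ell_a)$ near $0$, with both coefficients positive. The terms of order $\omega$ and $\omega^3$ then force $\ell_a=\ell_{a'}$.
\end{proof}

So when such a pair of leaf arcs is present, the strategy of \citet{BL} cannot be made optimal just by replacing its uniform starting time with another distribution.

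\subsection{A Lower Bound on the Span}\label{sec:lower}

\begin{theorem}\label{thm:span}
Let $Q$ be a tree whose core has positive length. Let the node $x$ be the lower end of at least two extremal arcs, and let $X$ be the union of the sets $B_a$ over all extremal arcs with lower end $x$. Suppose the lengths of the arcs in $X$ are linearly independent over the rationals. Then every optimal attack strategy has span at least
\[
T_X=2\max_{v}\sum_{a\subseteq X}r_a(v),
\]
where $v$ ranges over the leaves in $X$. If $X$ also contains every inner arc and a leaf at greatest distance from the core, then $\sigma^*$ has the least span of all optimal attack strategies.
\end{theorem}

\begin{proof}
Let $\sigma$ be optimal. Consider the numbers $\ell_a$ for $a\subseteq X$, together with the numbers $b_a$ for inner $a\subseteq X$. They are the total lengths of distinct nonempty sets of arcs, because at least two arcs have lower end $a^+$ when $a$ is inner. So the ratio of any two is irrational. For each real $\omega\ne0$, therefore, at most one of these numbers $r$ has $\sin(\omega r)=0$.

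Fix a real $\omega\neq0$. Let $U$ consist of $x$ and the upper ends of the inner arcs in $X$. These inner arcs form a tree with node set $U$. Each $u\in U$ is the lower end of at least two arcs of $X$, and at least one of them has $\sin(\omega\ell_a)\ne0$. By Lemma~\ref{lem:sine}(i), there is a number $\kappa_u$ such that $f_a(\omega)=\kappa_u\sin(\omega\ell_a)$ for all arcs $a\subseteq X$ with $a^-=u$. Lemma~\ref{lem:sine}(ii) then gives
\begin{equation}\label{eq:kappa}
\kappa_{a^-}\sin(\omega\ell_a)=\kappa_{a^+}\sin(\omega b_a)\qquad\text{for every inner arc }a\subseteq X.
\end{equation}

Fix a leaf $v\in X$, with leaf arc $a_v$ and neighbor $u\in U$, so that $f_v(\omega)=\kappa_u\sin(\omega\ell_{a_v})$. We claim that $f_v(\omega)=0$ if $\sin(\omega r_a(v))=0$ for some $a\subseteq X$ with $r_a(v)>0$. This is clear if $a=a_v$. Otherwise $a$ is inner. If $v\in R_a$, the vanishing sine is $\sin(\omega\ell_a)$, and \eqref{eq:kappa} gives $\kappa_{a^+}=0$. If $v\notin R_a$, it is $\sin(\omega b_a)$, and \eqref{eq:kappa} gives $\kappa_{a^-}=0$. In both cases $\kappa$ vanishes at the end of $a$ nearer to $u$. On each arc of the path from that end to $u$, both sines in \eqref{eq:kappa} are nonzero. Hence $\kappa_u=0$, which proves the claim.

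Thus $f_v$ vanishes at all nonzero integer multiples of $\pi/r_a(v)$, for each $a\subseteq X$ with $r_a(v)>0$. (In the rest of this proof $\pi$ is the usual constant.) Different arcs give disjoint sets of zeros. Suppose $\sigma$ has finite span $T$, so that $F_v$ is supported on an interval $[s_0-T/2,s_0+T/2]$. By Lemma~\ref{lem:tight}(i), $f_v(0)>0$. The function $\Phi(z)=e^{-is_0z}f_v(z)/f_v(0)$ is entire, with $\Phi(0)=1$ and $|\Phi(z)|\le e^{T|\operatorname{Im}z|/2}$. Let $Z(t)$ count its zeros in $|z|\le t$. Jensen's formula gives
\[
\int_0^R\frac{Z(t)}{t}\,dt=\frac1{2\pi}\int_0^{2\pi}\log|\Phi(Re^{i\vartheta})|\,d\vartheta\le\frac{TR}{\pi}.
\]
On the other hand $Z(t)\ge\sum_{a\subseteq X}2\lfloor t\,r_a(v)/\pi\rfloor$, so the left side is at least
\[
\frac{2R}{\pi}\sum_{a\subseteq X}r_a(v)-O(\log R).
\]
Letting $R\to\infty$ gives $T\ge2\sum_{a\subseteq X}r_a(v)$, and hence $T\ge T_X$.

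For the last assertion, note that for any leaf $v$ of $Q$, the sum of $r_a(v)$ over all extremal arcs equals $\sum_ab_a$ plus the distance from $v$ to the core. Under the additional hypothesis this is maximized at a leaf in $X$, and for such a leaf the arcs outside $X$ contribute nothing. So $T_X=T^*$.
\end{proof}

\begin{corollary}\label{cor:span}
For every $n\ge3$ and $\varepsilon>0$, there are a tree with $n$ leaves and an attack time $\alpha<\mu$ for which every optimal attack strategy has span at least $(n-2-\varepsilon)\mu$.
\end{corollary}

\begin{proof}
Take a path with nodes $x=u_0,u_1,\dots,u_{n-3}$. Attach one leaf arc at each $u_j$, and a further leaf arc of length $1$ at $u_{n-3}$, ending at a leaf $v$. Choose the other lengths so that their total $\eta$ is small and all the lengths are rationally independent. Finally attach a leaf arc of length $1+2\eta$ at $x$, and let $\alpha=2+2\eta$.

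The tree has $n$ leaves and $\mu=2+3\eta$. Its core is the segment of length $\eta$ next to $x$ on the last arc, and $X$ consists of all the earlier arcs and their upper ends. We have $r_a(v)\ge1$ for each of the $n-2$ arcs between $x$ and $v$. By Theorem~\ref{thm:span}, every optimal attack strategy has span at least $2(n-2)$. This is at least $(n-2-\varepsilon)\mu$ when $\eta$ is small.
\end{proof}

In particular, there is a tree with seven leaves on which no optimal attack strategy is finished by time $4\mu$. For an example where $\sigma^*$ has exactly the least span, replace the last arc in this construction by an arc leading from $x$ to two leaf arcs of length $1$. That arc is then the core, and the last assertion of Theorem~\ref{thm:span} applies.

\section{Conclusion}\label{sec:concl}

The Attacker has an explicit optimal strategy of finite span on every tree, which answers the question of \citet{BL}. Their formula for the value, with the extremity set defined by weight, is an upper bound on all networks. It is exact under the Circuit Condition, and in particular whenever $\alpha$ is at most the girth. Over trees with $n\ge3$ leaves, the supremum of the least optimal span divided by $\alpha$ lies between $n-2$ and $n-1$.

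We have not determined the least span for all trees. Our lower bound treats one set $X$ at a time and needs rationally independent lengths, and in other cases shorter spans than $T^*$ may be possible. We also have no formula for the value when the Circuit Condition fails. A simple open case is a circuit shorter than $\alpha$ with long leaf arcs attached at two different points.

\end{document}
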